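# Smoothed Partially Distribution-Free Learning of Context-Free Languages from Positive Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that sees only grammatical sentences is never told that it has over-generalised. We ask how many sentences it needs to find a language that contains no ungrammatical string and covers nearly all of the distribution. When the sentences come from a stochastic grammar for the target, the worst-case answer is exponential, even for deterministic finite automata. We show that this worst case is unstable. Suppose the weight of each nonterminal at each span is slightly perturbed at random, which leaves the language unchanged. Then every context-free language can be learned from quasi-polynomially many samples, and from polynomially many if its grammar is unambiguous. No distinguishability parameter is needed. The bounds concern data, not running time.

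## 1 Introduction

Context-free grammars are a basic model of syntax, and the evidence available for learning them is mostly positive. Clark and Thollard (2004) proposed a criterion suited to this situation. The samples come from a stochastic version of the device that defines the target. The hypothesis must be a subset of the target and must cover all but $\epsilon$ of the distribution.

They showed that regular languages can be learned in this sense, and identified two weaknesses of their bound. It depends on the size of a deterministic automaton, and on a distinguishability parameter that can be exponentially small. They also noted that the criterion makes sense for context-free grammars. Later results in this direction restrict the grammar as well as the distribution (Clark, 2006; Shibata and Yoshinaka, 2016).

The difficulty is that estimating the distribution is not enough. Exponentially many grammars may fit the data equally well, each omitting a different set of improbable strings. A cautious learner must keep to their intersection, which may be empty.

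We show that the difficulty disappears, for all context-free grammars, under a random perturbation of inverse polynomial size. We define a set of *good* weighted grammars, to which any perturbed grammar belongs with high probability. We then prove that the good grammars near a given distribution have a common support of nearly full probability. The main step is that their first and second derivatives all lie close to one vector space of polynomial dimension. In such a space, a bound on average error gives a bound on the error at each string.

Section 2 discusses the model and earlier work, and Section 3 fixes notation. Section 4 states the theorem and the algorithm, and Section 5 gives the proof and a lower bound. Section 6 examines the limitations.

## 2 Appropriateness

The requirement of no false positives goes back to Valiant (1984). Its distribution-free theory was developed by Natarajan (1987) and, with membership queries, by Hanneke et al. (2026). It has reappeared as the problem of generating language broadly without hallucinating (Kleinberg and Mullainathan, 2024; Kalavasis et al., 2025). Kalavasis et al. (2026) study PAC generation with small variational error, and leave samplers that never hallucinate to future work.

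Stochastic context-free grammars can be identified in the limit (Horning, 1969), and anchored ones have consistent estimators (Clark and Fijalkow, 2020). These results do not bound the sample size. For strings of length at most $m$, memorising the sample meets the subset criterion but can take $|\Sigma|^m$ examples. We know of no earlier subexponential bound under this criterion that allows arbitrary context-free grammars.

Some assumption on the distribution is necessary, as Theorem 2 will show. We use smoothed analysis (Spielman and Teng, 2004): an adversary chooses the grammar and its probabilities, and these are then perturbed. This approach has been applied to product distributions (Kalai et al., 2009), and to hidden Markov models with noise added to the observation matrix (Bhaskara et al., 2019). For learning a language, impossible strings must stay impossible, so our noise is multiplicative.

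Our main lemma is a quantitative relative of generic identifiability (Allman et al., 2009; Hsu et al., 2012), though it does not need the parameters to be identifiable. Its use of a vanishing polynomial is borrowed from the solution of the joints problem (Guth and Katz, 2010; Quilodrán, 2010). We also use Cauchy projections (Indyk, 2006) and the balanced decomposition of derivations (Valiant et al., 1983).

## 3 Preliminaries

Grammars are in Chomsky normal form, with at most $n$ nonterminals, start symbol $S$ and alphabet $\Sigma$. We ignore the empty string. We take $n,m\ge2$ and $0<\rho,\epsilon,\delta\le1/2$, and put
$$N=\lceil n|\Sigma|m/(\rho\epsilon\delta)\rceil .$$
We write $x\lesssim y$ if $x\le N^{c}y$ for an absolute constant $c$.

Fix a length $k$. For a real function $F$ of the letters at some set of positions, $\|F\|$ is the sum of $|F|$ over all choices of those letters. Summing out a position does not increase this norm. For functions of disjoint sets of positions, $\|FF'\|=\|F\|\,\|F'\|$. The Euclidean norm of a vector $v$ is $|v|$.

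A *node* is a triple $a=(A,i,j)$, where $A$ is a nonterminal and $0\le i<j\le k$. Its *span* is $\{i+1,\dots,j\}$, of size $|a|$. The *root* is $(S,0,k)$. The *anchored rules* are all rules of the forms
$$(A,i,j)\to(A',i,h)(A'',h,j),\qquad (A,i-1,i)\to\sigma .$$

A *weighting* $w$ gives each anchored rule a non-negative weight, and the weight of a tree is the product of the weights of its rules. Let $U_w(y)$ be the total weight of the trees that derive $y\in\Sigma^k$ from the root. No node occurs twice in a tree, so $U_w$ is multilinear in $w$. We require $U_w\ne0$ and put $D_w=U_w/\|U_w\|$.

For a vector $\theta$ indexed by nodes, $w^\theta$ is obtained by multiplying the weight of every rule with head $a$ by $e^{\theta_a}$.

**Definition 1 (Perturbed source)** *Let $G$ be a grammar. An adversary chooses a distribution on the lengths that occur in $L(G)$. For each such length $k$ it also chooses a weighting $w_k$ that is positive exactly on the anchored copies of the rules of $G$. Independent numbers $\xi_a$ are then drawn uniformly from $[-\rho,\rho]$, once and for all. The $\rho$-perturbed source $P$ draws a length $k$ and then a string from $D_{w_k^\xi}$.*

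Any ordinary stochastic grammar for $G$ is a possible choice for the adversary. The perturbation changes the probability of a string of length $k$ by a factor between $e^{-4\rho k}$ and $e^{4\rho k}$.

Draw a tree with probability proportional to its weight under $w$. Let $\pi_a$ be the probability that it contains $a$. Let $T^w_{ab}(y)$ be the probability that it contains both $a$ and $b$ and has yield $y$. Given that the tree contains a node, the parts inside and outside that node are independent.

Write $\partial_a=\partial/\partial\theta_a$, and let $\partial_aD_w$ be the derivative of $D_{w^\theta}$ at $\theta=0$. Differentiating $U=\|U\|D$ once and twice gives
$$T^w_{aa}=\partial_aD_w+\pi_aD_w,\qquad
T^w_{ab}=\partial_a\partial_bD_w+\pi_a\partial_bD_w+\pi_b\partial_aD_w+\|T^w_{ab}\|D_w. \tag{1}$$
In particular, the first and second derivatives have norm at most 6.

For a polynomial $q(u)=\sum_\nu c_\nu u^\nu$ we use the Hilbert norm given by $\|q\|_*^2=\sum_\nu \nu!\,c_\nu^2$. Let $\nabla_v$ denote differentiation in the direction $v$, and $\nabla_i$ in the $i$th coordinate. Then $\sum_i\|\nabla_iq\|_*^2=\sum_\nu\deg(u^\nu)\,\nu!\,c_\nu^2$. So if $q$ has degree at most $\Delta$,
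$$\|\nabla_vq\|_*\le\sqrt\Delta\,|v|\,\|q\|_*,\qquad\text{and}\qquad \sum_i\|\nabla_iq\|_*^2\ge\|q\|_*^2\ \text{ if } q(0)=0. \tag{2}$$
Translation by $v$ is the operator $\exp(\nabla_v)$. Hence, when $\sqrt\Delta|v|\le1$,
$$\|q(\cdot+v)-q\|_*\le2\sqrt\Delta\,|v|\,\|q\|_*. \tag{3}$$

## 4 Algorithm

**Theorem 1** *Let $G$ be any context-free grammar with at most $n$ nonterminals, and let $P$ be a $\rho$-perturbed source for $G$. The algorithm LearnCFL is given $n,\Sigma,m,\rho,\epsilon,\delta$. With probability at least $1-\delta$ over the perturbation and the sample, it returns a language $H$ with*
$$H\subseteq L(G)\qquad\text{and}\qquad P(\{y\in L(G)-H:\ y\text{ has length at most }m\})\le\epsilon .$$
*The number of samples it draws is*

*(a) $N^{O(\log m)}$ in general;*

*(b) $N^{O(1)}$ if it is told that $G$ is unambiguous;*

*(c) $(N/\tau)^{O(1)}$ if it is given a rational $\tau\in(0,1]$ such that every non-zero $\pi_a$ is at least $\tau$, for all lengths up to $m$ and all values of $\xi$.*

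If the mean length is at most $\ell$, any $m\ge\ell/\epsilon$ gives $P(L(G)-H)\le2\epsilon$.

Let $\mathcal W$ be the set of all weightings in case (a). In case (b) it consists of those under which no string has two trees of positive weight. In case (c) it consists of those whose non-zero $\pi_a$ are at least $\tau$, and we replace $N$ by $\lceil N/\tau\rceil$.

Let $R\lesssim1$ be the number of anchored rules at length $m$. We set
$$d=2R,\quad \Delta=8R^2,\quad B=100d^3,\quad \Lambda=N^{c_1}.$$
We take $\alpha=N^{-c_2\lceil\log_2m\rceil}$ in case (a) and $\alpha=N^{-c_2}$ otherwise, and set
$$\eta=\alpha^{10},\qquad M_0=\eta^{-3},\qquad M=\lceil4mM_0/\epsilon\rceil .$$
Here $c_1$ and then $c_2$ are sufficiently large integer constants. The constants hidden in $\lesssim$ never depend on $c_2$.

For each $k\le m$, fix a finitely supported rational distribution on rational vectors $g$ indexed by $\Sigma^k$ such that, for every $v$,
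$$\Pr\big[\ \|v\|/B\le|\langle g,v\rangle|\le B\|v\|\ \big]\ge1-4/B. \tag{4}$$
The appendix constructs one. A *sketch* $C$ is a matrix with $d$ independent rows from this distribution.

For every sketch there is a non-zero rational polynomial $p_C$ in $d$ variables, of degree less than $\Delta$, with
$$p_C(CD_w)=0\quad\text{for all } w. \tag{5}$$
To see this, consider the polynomials of degree less than $4R$ in each variable. They have total degree less than $\Delta$ and form a space of dimension $(16R^2)^R$. Substituting $CU_w$ maps them linearly to polynomials of degree less than $\Delta$ in each weight, which form a space of dimension at most $(8R^2)^R$. We fix a non-zero element $p_C$ of the kernel. Rescaling the rules at the root shows that every $D_w$ equals some $U_{w'}$, so (5) holds.

For $r>0$, let $J_w(\theta)$ be the polynomial
$$u\mapsto p_C(CD_{w^\theta}+ru).$$
It is non-zero, and by (5) it has no constant term.

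**Definition 2 (Good weighting)** *A weighting $w$ is stable for $(C,r)$ if, for all nodes $a$ and $b$,*
$$\|\partial_aJ_w(0)\|_*\le\Lambda\|J_w(0)\|_*\qquad\text{and}\qquad\|\partial_a\partial_bJ_w(0)\|_*\le\Lambda^2\|J_w(0)\|_* .$$
*It is good if, for each $r\in\{\alpha^2,\alpha^5\}$, it is stable for $(C,r)$ with probability at least $1-1/(20d^2)$ over $C$.*

LearnCFL draws $M$ strings. For every length $k\le m$ that occurs at least $M_0$ times, it does the following.

1. From the first $M_0$ strings of length $k$, it computes an estimate $\hat D$ of their distribution, as described in Section 5.2.
2. It lets $\mathcal G$ be the set of good $w\in\mathcal W$ with $\|D_w-\hat D\|\le\eta/2$.
3. It lets $H_k$ be the set of $y\in\Sigma^k$ such that $D_w(y)>0$ for every $w\in\mathcal G$.

It returns the union of the $H_k$. Condition (4) and membership in $H_k$ are first-order statements about the real field, and so are decidable (Tarski, 1951).

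## 5 Proof

Three standard facts are needed. Their proofs are in the appendix.

**Lemma 1** *Let $W$ be a space of functions of dimension $K$. There are a linear projection $\Pi$ onto $W$ and a function $e\ge0$ with $\|e\|\le K$ such that $|\Pi F|\le\|F\|e$ pointwise, for every $F$. In particular $\|\Pi F-F\|\le(K+1)\,\mathrm{dist}(F,W)$, and $|F|\le\|F\|e$ for $F\in W$.*

We call $e$ the *envelope* of $W$. We call $z_1,\dots,z_t$ *$\lambda$-independent* if $\|\sum_i c_iz_i\|\ge\lambda|c|$ for all $c$.

**Lemma 2** *Let $\lambda>0$ and $t\ge1$. A bounded set of functions either lies within $\lambda$ of a space of dimension less than $t$, or contains $t$ members that are $\lambda/(4t^2)$-independent.*

**Lemma 3** *Fix at most $12d^2$ functions $v$, and $\lambda$-independent functions $z_1,\dots,z_d$. With probability at least $1/3$ over $C$, each $v$ satisfies $|Cv|\lesssim\|v\|$ and the matrix $(Cz_1,\dots,Cz_d)$ has an inverse of operator norm $\lesssim1/\lambda$.*

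### 5.1 Approximately Correct

Fix a length $k$, and let $D$ be the true distribution at that length. Suppose the true weighting is good and $\|\hat D-D\|\le\eta/2$. Then the true weighting belongs to $\mathcal G$, so $H_k\subseteq L(G)$. Any two members of $\mathcal G$ have distributions within $\eta$ of each other. We must show that $D(H_k)\ge1-\epsilon/2$.

**Lemma 4** *There is a space $V$ of dimension at most $d^2+2d$ such that $\mathrm{dist}(T^w_{ab},V)\le4\alpha$ for all $w\in\mathcal G$ and all nodes $a,b$.*

*Proof.* We start with an observation. Suppose that $\|q\|_*=1$, that $q(0)=0$, and that $C$ satisfies the conclusion of Lemma 3. By (2), the map $v\mapsto\nabla_vq$ has Hilbert–Schmidt norm at least 1. Expressing the coordinate vectors in the basis $Cz_1,\dots,Cz_d$ therefore gives
$$\lambda\lesssim\max_j\|\nabla_{Cz_j}q\|_* . \tag{6}$$

*First derivatives.* We claim that all the $\partial_aD_w$ with $w\in\mathcal G$ lie within $\alpha^4$ of a space $V_1$ of dimension less than $d$. If not, Lemma 2 gives functions $v_i=\partial_{a_i}D_{w_i}$, for $1\le i\le d$, that are $\alpha^4/(4d^2)$-independent.

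Put $r=\alpha^5$. The probability that some $w_i$ is unstable for $(C,r)$ is at most $1/10$. So there is a $C$ for which all are stable and the conclusion of Lemma 3 holds, with $z_i=v_i$ and with upper bounds for the $v_i$ and the $D_{w_i}-D_{w_1}$.

Let $q_i=J_{w_i}(0)/\|J_{w_1}(0)\|_*$ and $q=q_1$. Then $q_i$ is the translate of $q$ by $C(D_{w_i}-D_{w_1})/r$. By (3),
$$\|q_i-q\|_*\lesssim\eta/r, \tag{7}$$
and in particular $\|q_i\|_*\le2$.

The chain rule gives $\partial_{a_i}J_{w_i}(0)=r^{-1}\nabla_{Cv_i}J_{w_i}(0)$. Stability then gives $\|\nabla_{Cv_i}q_i\|_*\lesssim r$. By (2) and (7),
$$\|\nabla_{Cv_i}q\|_*\lesssim r+\eta/r=2\alpha^5 .$$
Now (6) says that $\alpha^4\lesssim\alpha^5$, which is false when $c_2$ is large.

*Second derivatives.* We claim that all the $\partial_a\partial_bD_w$ with $w\in\mathcal G$ lie within $\alpha$ of a space $V_2$ of dimension less than $t=d^2+d$. If not, Lemma 2 gives functions $s_i=\partial_{a_i}\partial_{b_i}D_{w_i}$, for $1\le i\le t$, that are $\alpha/(4t^2)$-independent.

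Put $v_i=\partial_{a_i}D_{w_i}$ and $v_i'=\partial_{b_i}D_{w_i}$, and choose $\bar v_i,\bar v_i'\in V_1$ within $\alpha^4$ of them. Since $V_1\otimes V_1$ has dimension less than $d^2$, there are orthonormal vectors $c^1,\dots,c^d\in\mathbb R^t$ with
$$\sum_ic_i^j\,\bar v_i\otimes\bar v_i'=0\quad\text{for every } j. \tag{8}$$
The $d$ functions $z_j=\sum_ic^j_is_i$ are again $\alpha/(4t^2)$-independent.

Put $r=\alpha^2$. Since $t\le2d^2$, we can again choose $C$ so that every $w_i$ is stable and the conclusion of Lemma 3 holds. We ask for upper bounds on the $6t$ functions
$$s_i,\quad v_i,\quad v_i',\quad v_i-\bar v_i,\quad v_i'-\bar v_i',\quad D_{w_i}-D_{w_1}.$$
Define $q_i$ and $q$ as before, so that (7) holds. The chain rule and stability give
$$\big\|\nabla_{Cs_i}q_i+r^{-1}\nabla_{Cv_i}\nabla_{Cv_i'}q_i\big\|_*\lesssim r .$$
Replacing $q_i$ by $q$ changes the left side by $\lesssim\eta/r^2$. Replacing $v_i,v_i'$ by $\bar v_i,\bar v_i'$ changes it by $\lesssim\alpha^4/r$. Hence
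$$\big\|\nabla_{Cs_i}q+r^{-1}\nabla_{C\bar v_i}\nabla_{C\bar v_i'}q\big\|_*\lesssim\alpha^2 .$$
When we sum with coefficients $c_i^j$, the second terms cancel by (8). This leaves $\|\nabla_{Cz_j}q\|_*\lesssim\alpha^2$. Now (6) says that $\alpha\lesssim\alpha^2$, which is again false.

By (1), the space $V=V_1+V_2+\mathbb RD$ has the required property. ∎

**Lemma 5** *In each of the three cases, $D(H_k)\ge1-\epsilon/2$.*

*Proof of case (a).* For $w\in\mathcal G$ we define two kinds of *piece*.

- The inside piece $I_a$ is the marginal of $T^w_{aa}$ on the span of $a$.
- When the span of $b$ is contained in that of $a$, the context piece $O_{ab}$ is the marginal of $T^w_{ab}$ on the difference of the spans.

Thus $\|I_a\|=\pi_a$, $\|O_{ab}\|\le\min(\pi_a,\pi_b)$ and $I_{\rm root}=D_w$. The *shape* of a piece is its span or pair of spans, and its *size* is its number of positions. Contexts of size 0 and inside pieces of size 1 are *basic*.

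For a basic shape $\omega$, let $V_\omega$ be the space of all functions of its positions. For any other shape, let $V_\omega$ consist of the marginals of members of $V$. Let $\Pi_\omega$ and $e_\omega$ be the projection and envelope of $V_\omega$. These do not depend on $w$. For a piece $F$ of shape $\omega$, write $\tilde F=\Pi_\omega F$. Lemmas 1 and 4 give
$$\|\tilde F-F\|\lesssim\alpha,\qquad|\tilde F|\le\|F\|e_\omega,\qquad\|e_\omega\|\lesssim1. \tag{9}$$

We next decompose the non-basic pieces. For an anchored rule $\varrho$ with head $c$, let $P_\varrho$ be the probability that the tree uses $\varrho$, given that it contains $c$. We omit rules that are never used. If $l$ is a child in $\varrho$, then $\pi_cP_\varrho\le\pi_l$.

For $I_a$ of size $s\ge2$, classify the trees by the rule $\varrho$ at the lowest node $c$ under $a$ (possibly $a$ itself) with $|c|>s/2$. Writing $l,l'$ for its children,
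$$I_a=\sum_\varrho\frac{P_\varrho}{\pi_l\pi_{l'}}\,O_{ac}\,I_l\,I_{l'} .$$
All three factors have size at most $s/2$.

For $O_{ab}$ of size $s\ge1$, use the lowest node $c$ on the path from $a$ to $b$ with $|a|-|c|\le s/2$. Let $l'$ be its child on that path and $l$ its other child. Then
$$O_{ab}=\sum_\varrho\frac{P_\varrho}{\pi_l\pi_{l'}}\,O_{ac}\,I_l\,O_{l'b} .$$
Both contexts have size at most $s/2$, and $I_l$ has size at most $s$.

In each sum, the condition that selects $\varrho$ depends only on its spans. Each identity has the form $F=\sum\kappa F_1F_2F_3$, with $\lesssim1$ non-negative terms. The inequalities $\pi_cP_\varrho\le\min(\pi_l,\pi_{l'})$ and $P_\varrho\le1$ give
$$\kappa\prod_{j\ne i}\|F_j\|\le1\qquad(i=1,2,3). \tag{10}$$
The size at least halves in every two steps, so basic pieces are reached in $O(\log m)$ steps.

Consider the residual $\tilde F-\sum\kappa\tilde F_1\tilde F_2\tilde F_3$. Replacing one factor at a time and using (9) and (10), we find that it has norm $\lesssim\alpha$. It lies in the space spanned by $V_\omega$ and the products $V_{\omega_1}V_{\omega_2}V_{\omega_3}$, taken over the triples of shapes allowed in the decomposition. This space has dimension $\lesssim1$ and does not depend on $w$. By Lemma 1, one function $f_\omega$ with $\|f_\omega\|\lesssim\alpha$ bounds all these residuals pointwise.

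Put $E_\omega=0$ for basic shapes. For the others put
$$E_\omega=f_\omega+n^3\sum_{(\omega_1,\omega_2,\omega_3)}\big(E_{\omega_1}e_{\omega_2}e_{\omega_3}+e_{\omega_1}E_{\omega_2}e_{\omega_3}+e_{\omega_1}e_{\omega_2}E_{\omega_3}\big).$$
Each step costs a factor $N^{O(1)}$, so $\|E_\omega\|\le N^{O(\log m)}\alpha$. We claim that for every $w\in\mathcal G$ and every piece $F$ of shape $\omega$,
$$F(y)=0\quad\Longrightarrow\quad|\tilde F(y)|\le E_\omega(y). \tag{11}$$

For basic pieces this holds because $\tilde F=F$. Otherwise, if $F(y)=0$, every term of the decomposition has a factor with $F_i(y)=0$. By induction, (9) and (10), the corresponding term $\kappa\tilde F_1\tilde F_2\tilde F_3$ is bounded at $y$ by $E_{\omega_i}\prod_{j\ne i}e_{\omega_j}$. At most $n^3$ terms share a triple of shapes. Adding the residual proves (11).

Finally, let $\omega$ be the shape of $I_{\rm root}$. If $y\notin H_k$, then $D_w(y)=0$ for some $w\in\mathcal G$. Since $\|D-D_w\|\le\eta$,
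$$D(y)\le|D-\Pi_\omega D|(y)+\eta\,e_\omega(y)+E_\omega(y). \tag{12}$$
The right side does not depend on $w$. Its sum over all $y$ is at most $N^{O(\log m)}\alpha\le\epsilon/2$.

*Proof of case (b).* Let $\Pi$ and $e$ be the projection and envelope of $V$. Let $\Omega_0$ be the set of $y$ with $D(y)>0$ and $e(y)\le4\|e\|D(y)/\epsilon$. Then $D(\Omega_0)\ge1-\epsilon/4$.

Fix $w\in\mathcal G$. Let $X_a(y)$ be 1 if $y$ has a tree of positive weight that contains $a$, and 0 otherwise. Since $w$ is unambiguous, the following expressions vanish at every $y$:

- $X_a^2-X_a$, for every node $a$;
- $X_a\,(1-\sum X_lX_{l'})$ for $|a|\ge2$, where the sum is over the rules $a\to l\,l'$ of positive weight;
- $X_a\,\mathbf 1[\text{the rule }a\to y_i\text{ has weight }0]$, for $a$ with span $\{i\}$.

The expression $X_{\rm root}-1$ vanishes outside a set of $D$-probability at most $\eta$.

On $\Omega_0$ put $g_a=\Pi T^w_{aa}/D$, so that $|g_a|\lesssim1$. Since $T^w_{aa}=D_wX_a$, Lemmas 1 and 4 give $\sum_{\Omega_0}D\,|g_a-X_a|\lesssim\alpha$. Let $\phi$ be any of the four expressions with $g$ substituted for $X$. It has degree at most 3 and $\lesssim1$ terms, so $\sum_{\Omega_0}D|\phi|\lesssim\alpha$.

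Consider the functions on $\Omega_0$ formed by multiplying $D$ by at most three factors, each a member of $V/D$ or the indicator of a letter at a position. They span a space of dimension $\lesssim1$ that contains every $D\phi$ and does not depend on $w$. Let $e'$ be its envelope, and let $\Omega_1$ be the set of $y\in\Omega_0$ with $e'(y)\le4\|e'\|D(y)/\epsilon$. Then $D(\Omega_1)\ge1-\epsilon/2$, and $|\phi(y)|\lesssim\alpha$ for every $y\in\Omega_1$.

At such a $y$, the first expression shows that each $g_a(y)$ is within $\lesssim\alpha$ of some $x_a\in\{0,1\}$. Evaluated at $x$, all the expressions are integers of absolute value less than 1, so they vanish. In particular $x_{\rm root}=1$. By induction on $|a|$, each node with $x_a=1$ derives its part of $y$ by rules of positive weight. Hence $D_w(y)>0$. Since $\Omega_1$ does not depend on $w$, it is contained in $H_k$.

*Proof of case (c).* We keep the notation of case (a), and replace the recursion by the usual error analysis of Newton's method. Fix $w\in\mathcal G$ and consider only the nodes with $\pi_a>0$. Put $\beta_a=I_a/\pi_a$ and $\gamma_{ab}=O_{ab}/\pi_a$, with $\gamma_{ab}=0$ where $O_{ab}$ is undefined. Since $1/\pi_a\le N$, the bounds (9) hold for these functions too.

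Let $A_{cb}=\sum P_\varrho\beta_l$, summed over the rules $\varrho$ with head $c$ whose children are $b$ and some $l$, in either order. Define $\tilde A$ in the same way from $\tilde\beta$. At each $y$ we have
$$\beta_a=\sum_{\varrho:\,a\to l\,l'}P_\varrho\beta_l\beta_{l'}\quad(|a|\ge2),\qquad\gamma\,(\mathrm{Id}-A)=\mathrm{Id}.$$
The second identity classifies contexts by the parent of the lower node.

Put $x=\beta-\tilde\beta$, and define
$$f_a=\sum_{\varrho:\,a\to l\,l'} P_\varrho\tilde\beta_l\tilde\beta_{l'}-\tilde\beta_a,\qquad Q_a=\sum_{\varrho:\,a\to l\,l'} P_\varrho x_lx_{l'},\qquad f'=\tilde\gamma(\mathrm{Id}-\tilde A)-\mathrm{Id}.$$
When $|a|=1$ we have $x_a=0$ and set $f_a=Q_a=0$. Then $(\mathrm{Id}-\tilde A)x=f+Q$. Multiplying by $\tilde\gamma$ gives
$$x=\tilde\gamma(f+Q)-f'x. \tag{13}$$

Each entry of $f$ or $f'$ has norm $\lesssim\alpha$, and lies in a space of dimension $\lesssim1$ that depends only on its shape. By Lemma 1 it is bounded pointwise by a function of norm $\lesssim\alpha$ that does not depend on $w$. The entries of $\tilde\gamma$ are bounded by their envelopes. Also $f'_{ab}=0$ unless the span of $b$ is strictly contained in that of $a$.

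Thus (13) bounds $x_a$ in terms of its values on shorter spans. By induction we obtain, for each span, a function $E$ that bounds $|x_a|$ for all $w\in\mathcal G$ and all $a$ with that span. It satisfies
$$\|E\|\le K(\alpha+t^2+\alpha t),$$
where $1\le K\lesssim1$ and $t$ is the largest such norm for a shorter span. Since $\alpha\le1/(6K^2)$, induction gives $\|E\|\le2K\alpha$. At the root, $E$ satisfies (11). So (12) holds, and its right side now sums to $\lesssim\alpha$, which is at most $\epsilon/2$. ∎

### 5.2 Probably Correct

**Lemma 6** *For any weighting $w$, the perturbed weighting $w^\xi$ is good with probability at least $1-\delta/(2m)$.*

*Proof.* Fix $C$ and $r$, and note that $J_{w^\xi}(\theta)=J_w(\xi+\theta)$. Let $F$ be $J_w$ or one of the $\partial_aJ_w$. Fix every coordinate of $\xi$ except $\xi_b$, and put $z=e^{\xi_b}$. Then $z\le2$, and $z$ has density at most $1/\rho$.

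Both $U_{w^\xi}$ and $Z=\|U_{w^\xi}\|$ are affine in $z$, and $0\le\partial_b\log Z\le1$. Hence $\Phi=Z^{\Delta+1}F$ is a vector-valued polynomial in $z$ of degree at most $\Delta+1$. Its values span at most $\Delta+2$ dimensions. In an orthonormal basis of that span, its non-zero coordinates have at most $(\Delta+2)^2$ complex roots in all.

Put $h=3(\Delta+1)/\Lambda\le1$. Except with probability $2h(\Delta+2)^2/\rho$, the point $z$ is at distance at least $h$ from all these roots. Each non-zero coordinate then has logarithmic derivative at most $(\Delta+1)/h$ in absolute value. So $\|d\Phi/dz\|_*\le(\Delta+1)\|\Phi\|_*/h$, and therefore
$$\|\partial_bF\|_*\le(\Delta+1)(2/h+1)\|F\|_*\le\Lambda\|F\|_* .$$

If this holds for all $F$ and $b$, then $w^\xi$ is stable. There are at most $(R+1)^2$ such pairs. For large $c_1$, the probability of instability is therefore at most $\delta/(80md^2)$, whatever $C$ and $r$ are. Averaging over $C$ and applying Markov's inequality for each of the two values of $r$ proves the lemma. ∎

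For the estimate $\hat D$ we use the minimum distance method (Yatracos, 1985; Devroye and Lugosi, 2001). Given $K$ candidate distributions and $O(\lambda^{-2}\log(K/\delta'))$ samples from $D$, it returns, with probability at least $1-\delta'$, a candidate whose distance from $D$ is at most $\lambda$ plus three times that of the best candidate.

Every $D_w$ is generated top-down by choosing a rule at each node with the probabilities $P_\varrho$. Our candidates are the distributions in which all these probabilities are multiples of $\eta/(16mR)$. Rounding changes the distribution at a node by at most $\eta/(16m)$, and a tree has fewer than $2m$ nodes. So some candidate is within $\eta/8$ of $D$.

Take $\lambda=\eta/8$ and $\delta'=\delta/(4m)$. Since $\log K\lesssim\log(1/\eta)$, the $M_0=\eta^{-3}$ samples suffice to give $\|\hat D-D\|\le\eta/2$.

Finally, a length of probability at least $\epsilon/(2m)$ has expected count at least $2M_0$. By the Chernoff bound, it occurs fewer than $M_0$ times with probability at most $e^{-M_0/4}\le\delta/(4m)$.

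Summed over the lengths, the three failure probabilities total at most $\delta$. When nothing fails, $H\subseteq L(G)$. The skipped lengths contribute at most $\epsilon/2$ to the error, and by Lemma 5 so do the others.

### 5.3 Sample complexity

The algorithm draws $M=\lceil4m\alpha^{-30}/\epsilon\rceil$ strings. Substituting the value of $\alpha$ in each case completes the proof of Theorem 1.

The perturbation cannot be dropped, and the dependence on $1/\rho$ cannot be made logarithmic.

**Theorem 2** *Let $\epsilon=\delta=1/4$ and $\rho\ge0$. Any learner with the guarantee of Theorem 1 needs at least $1/(10(4\rho m+2^{-m}))$ samples, even for languages of deterministic automata with $O(m)$ states.*

*Proof.* For $z\in\{0,1\}^m$, the language $L_z=\{0,1\}^m-\{z\}$ has such an automaton. Perturb the uniform distribution on $L_z$. The result is within variational distance $\kappa=4\rho m+2^{-m}$ of the uniform distribution on $\{0,1\}^m$.

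Suppose the learner uses $t$ samples, with $t\kappa\le1/10$. If $t\ge1$, then on each $L_z$ it has probability at least $3/4$ of returning an $H$ that omits $z$ and contains at least a fraction $0.65$ of $\{0,1\}^m$. On uniform samples from $\{0,1\}^m$, this event therefore has probability at least $0.65$, for every $z$. But its average probability over $z$ is at most $0.35$.

If $t=0$ and $\kappa\le1/10$, the same argument applies. For larger $\kappa$ the stated bound is below 1, and we read it as rounded down. ∎

## 6 Discussion

Theorem 1 shows that, under slight perturbation, positive data carry enough information to avoid over-generalisation for every context-free grammar. The grammar may be ambiguous, redundant and unidentifiable. Conditioning $\hat D$ on $H_k$ also gives a generator that is within $O(\epsilon)$ of the source at length $k$ and never produces an ungrammatical string.

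As far as sample size is concerned, the theorem removes both weaknesses noted by Clark and Thollard (2004), in the smoothed setting. There is no distinguishability parameter. There is also no determinisation, since a non-deterministic automaton with $n$ states gives a grammar with $n+|\Sigma|$ nonterminals.

The main limitation is computational. Their algorithm runs in polynomial time, whereas ours is an exhaustive search that returns a list of strings. We have not shown that context-free languages can be learned efficiently.

A second limitation is that the noise is independent across spans. This is what makes the pieces of a derivation appear among the derivatives in (1). Perturbing each rule once, in the same way at every position, would expose only sums over positions, and we do not know whether that suffices. We also do not know whether the factor $\log m$ in the exponent is necessary for ambiguous grammars with very rare constituents.

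## References

E. S. Allman, C. Matias, and J. A. Rhodes. 2009. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37(6A).

A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan. 2019. Smoothed analysis in unsupervised learning via decoupling. In *FOCS*.

A. Clark. 2006. PAC-learning unambiguous NTS languages. In *ICGI*.

A. Clark and N. Fijalkow. 2020. Consistent unsupervised estimators for anchored PCFGs. *Transactions of the ACL*, 8.

A. Clark and F. Thollard. 2004. Partially distribution-free learning of regular languages from positive samples. In *COLING*.

L. Devroye and G. Lugosi. 2001. *Combinatorial Methods in Density Estimation*. Springer.

L. Guth and N. H. Katz. 2010. Algebraic methods in discrete analogs of the Kakeya problem. *Advances in Mathematics*, 225(5).

S. Hanneke, A. Mehrotra, G. Velegkas, and M. Zampetakis. 2026. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840.

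J. J. Horning. 1969. *A Study of Grammatical Inference*. Ph.D. thesis, Stanford University.

D. Hsu, S. M. Kakade, and P. Liang. 2012. Identifiability and unmixing of latent parse trees. In *NIPS*.

P. Indyk. 2006. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*, 53(3).

A. T. Kalai, A. Samorodnitsky, and S.-H. Teng. 2009. Learning and smoothed analysis. In *FOCS*.

A. Kalavasis, S. Li, and M. Zampetakis. 2026. PAC learning to sample: On computational aspects of language generation. arXiv:2611.33464.

A. Kalavasis, A. Mehrotra, and G. Velegkas. 2025. On the limits of language generation: Trade-offs between hallucination and mode collapse. In *STOC*.

J. Kleinberg and S. Mullainathan. 2024. Language generation in the limit. In *NeurIPS*.

J. Lindenstrauss and L. Tzafriri. 1977. *Classical Banach Spaces I*. Springer.

B. K. Natarajan. 1987. On learning Boolean functions. In *STOC*.

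R. Quilodrán. 2010. The joints problem in $\mathbb R^n$. *SIAM Journal on Discrete Mathematics*, 23(4).

C. Shibata and R. Yoshinaka. 2016. Probabilistic learnability of context-free grammars with basic distributional properties from positive examples. *Theoretical Computer Science*, 620.

D. A. Spielman and S.-H. Teng. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3).

A. Tarski. 1951. *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

L. G. Valiant. 1984. A theory of the learnable. *Communications of the ACM*, 27(11).

L. G. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. 1983. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 12(4).

Y. G. Yatracos. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2).

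## Appendix

**Proof of Lemma 1.** Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1 (Lindenstrauss and Tzafriri, 1977). Let $h_1,\dots,h_K$ be such a basis of $W$. By the Hahn–Banach theorem, its coordinate functionals extend to functionals $f_i$ of norm 1 on all functions. Put $\Pi F=\sum_i f_i(F)h_i$ and $e=\sum_i|h_i|$. Then $|\Pi F|\le\|F\|e$. The remaining statements follow because $\Pi$ fixes $W$ and has norm at most $K$. ∎

**Proof of Lemma 2.** This is the maximal determinant argument from the theory of widths. If the set spans fewer than $t$ dimensions, there is nothing to prove.

Otherwise let $\mu_j$ be the supremum of $|\det(\langle f_i,z_h\rangle)_{i,h\le j}|$, over members $z_h$ of the set and functions $f_i$ with values in $[-1,1]$. Put $\mu_0=1$. Each $\mu_j$ with $j\le t$ is positive and finite.

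Suppose that $\mu_t/\mu_{t-1}\le\lambda/2$. Choose a system of order $t-1$ whose determinant is at least $\mu_{t-1}/2$ in absolute value. From any member $z$ of the set, subtract the combination of the $z_h$ that agrees with it under every $f_i$, and call the remainder $z'$. Adjoining $z$ and the function $\mathrm{sign}(z')$ to the system multiplies its determinant by $\|z'\|$. Hence $\|z'\|\le2\mu_t/\mu_{t-1}\le\lambda$.

Suppose instead that $\mu_t/\mu_{t-1}>\lambda/2$. Choose a system of order $t$ whose determinant is at least $\mu_t/2$ in absolute value. By Cramer's rule, the entries of the inverse matrix are at most $2\mu_{t-1}/\mu_t<4/\lambda$ in absolute value. So $|c_h|\le(4t/\lambda)\|\sum_i c_iz_i\|$ for every $c$ and $h$, which gives the stated independence. ∎

**Construction for (4).** Let $g_0$ have independent standard Cauchy entries. For $v\ne0$, the ratio $\langle g_0,v\rangle/\|v\|$ is standard Cauchy. Its absolute value lies outside $[2/B,B/2]$ with probability at most $8/(\pi B)<3/B$.

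Round $g_0$ to a grid, truncate it to a large box, and adjust the probabilities slightly to make them rational. This gives a random vector $g$ that can be coupled with $g_0$ so that all coordinates differ by at most $1/B$, except with probability $1/B$. On that event $|\langle g-g_0,v\rangle|\le\|v\|/B$, and (4) follows. ∎

**Proof of Lemma 3.** By (4), all the given functions satisfy $|Cv|\le\sqrt d\,B\|v\|$, except with probability $12d^2\cdot d\cdot4/B=0.48$.

The matrix $Y=(Cz_1,\dots,Cz_d)$ has independent rows. Condition on all rows but one, and choose a unit vector $c$ orthogonal to them. The inner product of the remaining row with $c$ is $\langle g,\sum_j c_jz_j\rangle$, where $g$ is the corresponding row of $C$. By (4), its absolute value is at least $\lambda/B$, except with probability $4/B$.

So, except with probability $4d/B\le0.04$, every row of $Y$ is at distance at least $\lambda/B$ from the span of the others. The columns of $Y^{-1}$ then have length at most $B/\lambda$, and its operator norm is at most $\sqrt d\,B/\lambda$. ∎
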